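# COMPLETE CLOSED-LOOP ROBUSTNESS CERTIFICATES FOR FLOW-MATCHING POLICIES AT POLYNOMIAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local robustness bounds for flow-matching vision-language-action (VLA) policies control a single action chunk. We study the quantity they are meant to inform: the probability of task failure under the worst visual perturbations, chosen adaptively over $T$ decisions. We show that the policy's sampling noise makes this probability computable for arbitrary dynamics and success criteria. Let $\Lambda$ bound $T$ times the squared Hellinger diameter of the action distributions that $K$ admissible perturbations can produce. The worst-case failure probability can be estimated within $\delta$ using $(KT/\delta)^{O(m)}$ calls to a resettable simulator, where

$$m=\Lambda+\frac{\log(1/\delta)}{\log\bigl(2+\log(1/\delta)/\Lambda\bigr)}.$$

For fixed $\Lambda$ and $\delta$, the regime covered by randomized smoothing, the cost is polynomial in the horizon. The certificate comes with an attack that matches it to the chosen accuracy. We prove that the exponent has optimal order. We also treat high-dimensional convex perturbation sets using derivatives of clean flow trajectories, and attacks of bounded relative entropy against arbitrary policies.

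## 1 INTRODUCTION

VLA policies such as $\pi_0$ generate action chunks by flow matching (Black et al., 2024), and their success rates can fall sharply when the visual input changes (Fei et al., 2025). Anonymous (2027) bounded the Wasserstein-2 shift of the action distribution at one observation, and left its connection to closed-loop success open. In deployment, a disturbance can act at every decision and depend on everything that has happened so far. This raises a question: *can we determine the worst-case failure probability of a given policy, without assumptions on the dynamics, at a cost polynomial in the horizon?*

The available approaches each give up part of this goal. Propagating action errors through the dynamics requires regularity that contact can violate, and the bounds can grow exponentially. Treating the attacker as a planner gives the right answer, but general planning takes exponentially many simulations (Kearns et al., 2002). Policy smoothing is cheap and makes no assumption on the dynamics (Kumar et al., 2022), but it is incomplete: it can fail to certify a robust system. For unit Gaussian noise and shifts of total squared size $\Lambda$, it bounds failure by $\Phi(\Phi^{-1}(p)+\sqrt\Lambda)$, where $p$ is the clean failure rate and $\Phi$ is the normal distribution function. At $p=0.05$ and $\Lambda=9$ this bound is $0.91$, even if no attack has any effect.

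In this paper, we show that the attacker's planning problem has an effective depth governed by information rather than by time. A small change in an action distribution alters the failure probability in proportion to the standard deviation of a value function. The corresponding variances sum to at most a constant over any interval in which the attacker has a constant amount of information to spend. Policy iteration therefore converges in a number of rounds independent of $T$, and nested rollouts implement each round at polynomial cost.

Fixed $\Lambda$ corresponds to perturbations of size $T^{-1/2}$ per decision. For a fixed Hellinger diameter $\epsilon$ and fixed accuracy, our cost is $\exp(O((1+\epsilon^2T)\log(KT)))$. These are complexity results with large constants, and we report no experiments.

We make three contributions. First, we give a closed-loop certificate that is sound and complete to any prescribed accuracy (Sections 4.1 and 4.2). Second, we extend it to high-dimensional perturbations and give a version for policies with no sensitivity bound (Sections 4.3 and 4.4). Third, we prove that the exponent has optimal order, and that both sampling noise and resets are necessary (Section 5).

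## 2 RELATED WORK

**Robustness certificates for policies.** Policy smoothing (Kumar et al., 2022) and CROP (Wu et al., 2022) lower-bound the reward of smoothed policies. The bound of Kumar et al. is tight over all environments, but need not be tight for the environment being tested. CertVLA certifies closed-loop action consistency under patch attacks and derives task success under an additional rollout-correctness condition (Lu et al., 2026). Zhang et al. (2020) formulate the optimal observation attack as a Markov decision process. We determine the cost of solving that process when the policy is noisy.

**Planning with simulators.** Policy iteration is due to Howard (1960), and nested rollouts appear in Yan et al. (2004). Sparse sampling has cost independent of the state space but exponential in the horizon (Kearns et al., 2002). Jiang et al. (2016) relate the loss from shallow planning to the total variation between transition kernels. The closest convergence results concern controlled diffusions: Picard iteration for backward stochastic equations (Pardoux & Peng, 1990) and exponential convergence of Howard's algorithm (Kerimkulov et al., 2020). Multilevel Picard methods obtain polynomial cost for certain semilinear heat equations (Hutzenthaler et al., 2022). Our analysis follows the pattern of a Picard estimate, but needs neither a diffusion nor absolutely continuous transitions. Nested simulation also gives approximation schemes for optimal stopping (Chen & Goldberg, 2018) and attacks on coin flipping (Berman et al., 2018).

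**Information bounds and indistinguishability.** Pairing Hellinger distance with total variance is a known way to remove horizon factors (Foster et al., 2024). Section 4.4 builds on statewise mirror descent (Even-Dar et al., 2009; Agarwal et al., 2021). Our lower bound adapts moment matching for absolute values (Lepski et al., 1999), using characteristic functions that agree on an interval (Feller, 1971). It then composes locally indistinguishable distributions, as in the polynomial method (Sherstov, 2013; Bogdanov et al., 2016).

## 3 PRELIMINARIES

**Flow-Matching Policy.** Given a context $c\in\mathbb R^k$, the policy draws $z_0\sim\mathcal N(0,I)$, takes Euler steps

$$z_{i+1}=z_i+h\,v_i(z_i\mid c),\qquad i=0,\dots,N-1,$$

and executes selected coordinates $a=Sz_N$. The context depends on the current state $s$ and a perturbation $u\in U$, where $u=0$ gives the clean observation. We write $p_u(\cdot\mid s)$ for the law of $a$.

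**Closed Loop and Attacks.** States $s_0,\dots,s_T$ lie in a standard Borel space and may record the whole history. At time $t$, the attacker observes $s_t$ and chooses $u$. The policy then draws $a\sim p_u(\cdot\mid s_t)$ with fresh noise. The environment draws $s_{t+1}$ from an arbitrary Borel kernel given $(s_t,a)$. Write $P_u$ for the resulting law of $s_{t+1}$, suppressing $t$ and $s_t$, and $P_ug$ for the expectation of $g$. Failure is scored by a Borel function $f(s_T)\in[0,1]$.

An *attack* $\pi$ assigns a distribution on $U$ to each time and state. Its transition law is $P_\pi$, and

$$V^\pi_t(s)=\mathbb E^\pi[f(s_T)\mid s_t=s],\qquad V^*_t=\max_{u\in U}P_uV^*_{t+1},\qquad V^*_T=f .$$

Dropping the subscript means averaging over $s_0$, so $V^*$ is the worst-case failure probability. The set $U$ is finite, or compact with $p_u$ continuous in total variation.

**Information Budget.** Let $d_{\rm H}(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The closed loop has *budget* $\Lambda\ge1$ if, for some $\epsilon$ with $T\epsilon^2\le\Lambda$,

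$$d_{\rm H}\bigl(p_u(\cdot\mid s),p_{u'}(\cdot\mid s)\bigr)\le\epsilon\qquad\text{for all }s,u,u'. \tag{1}$$

This is a condition on the policy alone. By data processing and convexity, it implies $d_{\rm H}(P_\pi,P_{\pi'})\le\epsilon$ for all attacks. Since $d_{\rm H}^2\le2$, we may assume $\epsilon^2\le2$ and $\Lambda\le2T$.

**Simulator.** One call either draws an initial state, or takes a stored state and a perturbation and returns the sampled chunk and next state. A terminal state comes with its value of $f$. Throughout, $0<\delta<1/4$ and $0<\alpha<1/2$. The symbols $C,C_0,c_0,c_1$ denote positive universal constants, and

$$m(\Lambda,\delta)=\Lambda+\frac{L}{\log(2+L/\Lambda)},\qquad L=\log(1/\delta).$$

## 4 CLOSED-LOOP CERTIFICATE

We first bound the number of policy improvements needed to find a nearly optimal attack. We then implement these improvements by simulation.

### 4.1 Perturbation Propagation Across Decisions

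Suppose $P,Q$ have densities $p,q$, that $d_{\rm H}(P,Q)\le\epsilon$, and that $0\le g\le M$. Put $\bar g=g-Pg$ and $w=\sqrt q-\sqrt p$. Then $Qg-Pg=\int\bar g\,(2\sqrt p\,w+w^2)$ and $\bar g\sqrt q=\bar g\sqrt p+\bar gw$. Consequently,

$$|Qg-Pg|\le2\epsilon\,{\rm sd}_P(g)+\epsilon^2M,\qquad {\rm sd}_Q(g)\le\|\bar g\|_{L^2(Q)}\le{\rm sd}_P(g)+\epsilon M. \tag{2}$$

The next lemma bounds these standard deviations in total, even when the function and the trajectory come from different attacks.

**Lemma 1 (Total variance under a change of attack)** *Let $g_t$ take values in $[0,M]$ for $t_0\le t\le t_1$, with $P_\pi g_{t+1}\le g_t$. For another attack $\pi'$, let $\epsilon_t(s)\ge d_{\rm H}(P_\pi,P_{\pi'})$ and $\sigma_t(s)={\rm sd}_{P_{\pi'}}(g_{t+1})$. From any state at time $t_0$,*

$$\mathbb E^{\pi'}\sum_{t=t_0}^{t_1-1}\sigma_t^2\le M^2\Bigl(2+20\,\mathbb E^{\pi'}\sum_{t=t_0}^{t_1-1}\epsilon_t^2\Bigr).$$

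A proof is given in Appendix A.1.1.

Define the error of $\pi'$ as a greedy response to $\pi$ by

$$r_t=\max_uP_uV^\pi_{t+1}-P_{\pi'}V^\pi_{t+1}.$$

We call $\pi'$ a *$\Gamma$-improvement* of $\pi$ if $\mathbb E^{\pi'}\sum_t r_t\le\Gamma$ from every starting time and state.

**Theorem 1 (Horizon-free convergence of policy iteration)** *Suppose the closed loop has budget $\Lambda$. Let $\pi_0$ be any attack, and let each $\pi_{j+1}$ be a $\Gamma$-improvement of $\pi_j$. If $300\Lambda\le m\le T$, then at every time and state*

$$0\le V^*_t-V^{\pi_m}_t\le\Bigl(\frac{300\Lambda}{m}\Bigr)^{m/2}+2^m\Gamma .$$

A proof is given in Appendix A.1.2.

### 4.2 From Policy Iteration to Failure Probability

Let $|U|=K$. Given an attack $\pi$, define $\pi'$ at a visited state as follows.

> For each $u\in U$, run $J$ independent simulations that apply $u$ and then follow $\pi$. Play the $u$ with the largest average failure score.

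Every invocation uses fresh randomness, so $\pi'$ is itself an attack. Each estimate has variance at most $1/(4J)$. The expected largest estimation error is therefore at most $\sqrt{K/(4J)}$, and $r_t\le\sqrt{K/J}$. Thus $\pi'$ is a $\Gamma$-improvement with

$$\Gamma=T\sqrt{K/J}. \tag{3}$$

No union bound over states is needed.

**Theorem 2 (Complete closed-loop certificate)** *For any closed loop with budget $\Lambda$ and $K$ perturbations, an algorithm using*

$$(KT/\delta)^{C\,m(\Lambda,\delta)}\log(1/\alpha)$$

*simulator calls returns $\widehat V$ such that $|\widehat V-V^*|\le\delta$ with probability at least $1-\alpha$. It also supplies an attack with failure probability at least $V^*-\delta$, which can be executed within the same bound on simulator calls.*

A proof is given in Appendix A.1.3.

With the stated confidence, $1-\widehat V-\delta$ lower-bounds task success under every admissible attack. No valid lower bound exceeds it by more than $2\delta$.

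The action-level bound of Anonymous (2027) supplies a budget when independent $\mathcal N(0,\sigma^2I)$ noise is added at execution. Suppose that, at every state, each perturbation shifts the sampler's output by at most $B$ in $W_2$. Gaussians with means $a,a'$ have squared Hellinger distance at most $\|a-a'\|^2/(4\sigma^2)$. Averaging over a coupling gives (1) with $\epsilon=B/\sigma$. The next subsection treats flows without added noise.

### 4.3 Bounding the Nonlinear Remainder

Contexts can have millions of coordinates, so enumerating perturbations may be impossible. Let $U\subset\mathbb R^k$ be compact and convex, contain $0$, and lie in the ball of radius $\rho$. We assume that linear functions can be maximized over $U$.

Suppose the full chunk $y=z_N$ has a positive density $\varrho_u(y\mid s)$ that is twice continuously differentiable in $u$. Let $\ell(y)=\nabla_u\log\varrho_u(y)|_{u=0}$. Assume that, uniformly over states, $u\in U$ and $\tau\in[0,1]$,

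$$\rho^2\,\mathbb E_{\varrho_0}\|\ell\|^2\le\kappa,\qquad \int\frac{(\partial_\tau^2\varrho_{\tau u})^2}{\varrho_{\tau u}}\,dy\le\eta^2. \tag{4}$$

We replace the improvement step by a first-order one.

> Draw $J$ clean chunks $y_i$ at the current state. Execute each and then follow $\pi$, obtaining failure scores $f_i$. Play a maximizer of $\langle u,\frac1J\sum_i f_i\,\ell(y_i)\rangle$ over $U$.

Adding the linearization errors directly would give a term $T\eta$. This does not vanish in the relevant regime $\eta\asymp\rho^2\asymp1/T$. Lemma 1 reduces it to order $\eta\sqrt{T\Lambda}$.

**Theorem 3 (High-dimensional perturbations)** *Suppose (1) and (4) hold and $\eta\sqrt T\le(\delta/\Lambda)^C$, for a sufficiently large universal $C$. Then Theorem 2 holds with $K$ replaced by $1+\kappa$.*

Here $V^*$ is the worst case of the actual nonlinear policy. Linearization is used only to search for the attack.

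**Proposition 1 (Unmodified flow policies)** *Let the perturbed context be $c(s)+u$. Suppose each $v_i$ is $C^3$, has bounded derivatives of orders one to three in $(z,c)$, and satisfies $\sup h\|\nabla_zv_i\|_{\rm op}<1$. Then (1) and (4) hold with*

$$\epsilon=A\rho,\qquad \kappa=A^2\rho^2,\qquad \eta=A\rho^2 .$$

*The constant $A$ depends only on these operator-norm bounds, on $N$, and on the chunk dimension.*

Proofs are given in Appendix A.1.4.

At radius $\rho=A^{-1}\sqrt{\Lambda/T}$, we have $\eta\sqrt T\to0$. Theorem 3 therefore applies for every fixed $\Lambda$ and $\delta$ once $T$ is large, with a number of simulator calls independent of $k$.

### 4.4 Attacks with Bounded Information

At a large radius, (1) may hold only with a large budget. We can still test all attacks that change the trajectory distribution by a bounded amount. Let $p_\pi$ be the action law under $\pi$, and define

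$${\rm KL}(\pi)=\mathbb E^\pi\sum_t{\rm KL}\bigl(p_\pi(\cdot\mid s_t)\,\|\,p_0(\cdot\mid s_t)\bigr),\qquad V_{\le\Lambda}=\sup_{{\rm KL}(\pi)\le\Lambda}V^\pi .$$

Such an attack may spend all its information at one decision.

**Theorem 4 (Certificate for an arbitrary policy)** *Let $|U|=K$ and $\Lambda\ge1$, and suppose the action laws $p_u$ are known. Without assuming (1), an algorithm using $(KT\Lambda/\delta)^{C\Lambda^2/\delta^2}\log(1/\alpha)$ simulator calls returns an attack $\widehat\pi$ and a number $\widehat V$ such that, with probability at least $1-\alpha$,*

$$V^{\widehat\pi}\ge V_{\le\Lambda}-\delta,\qquad |\widehat V-V^{\widehat\pi}|\le\delta/4 .$$

A proof is given in Appendix A.1.5. The algorithm also solves convex programs over the $K$-point simplex. The returned attack uses perturbations in $U$, although its own relative entropy may exceed $\Lambda$.

## 5 LOWER BOUNDS AND ANALYSIS

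Importance sampling might suggest a cost of the form $C(\Lambda,\delta)\,T^{O(1)}$. We show that this is impossible even for the scalar flow policy

$$a=z+u,\qquad z\sim\mathcal N(0,1),\qquad U=\{-\rho,0,\rho\}\ \text{ or }\ [-\rho,\rho], \tag{5}$$

which satisfies (1) with $\epsilon=\rho$.

The construction divides the episode into $m$ stages. Each stage has a hidden type that determines how strongly an attacker can influence the type of the next stage. Detecting one type requires detecting many types in the following stage, so the costs multiply.

**Theorem 5 (Lower bound for a Gaussian flow)** *Consider (5) with $0<\rho\le1$. Let $n,m$ be positive integers with $nm\le T$, and suppose*

$$\Delta:=2\Phi(c_0\rho\sqrt n)-1-C_0n^{-1/4}>0,\qquad 2\delta<\Delta^m .$$

*There are fixed, known dynamics with the following property. Any algorithm that estimates $V^*$ within $\delta$ with probability at least $2/3$, for every $\{0,1\}$-valued $f$, needs at least $n^{m/4}$ evaluations of $f$ in the worst case.*

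**Corollary 1 (Optimal exponent)** *Fix $\Lambda$ and $\delta$. Let $\mathcal Q(T)$ be the least number of simulator calls that suffices to estimate $V^*$ within $\delta$, with probability $2/3$, for all closed loops with budget $\Lambda$ and at most $T$ perturbations. The action laws may be arbitrary. For all large $T$,*

$$T^{\,c_1m(\Lambda,\delta)-1}\le\mathcal Q(T)\le T^{\,Cm(\Lambda,\delta)}.$$

*For the policy (5) alone, the lower bound holds with the first summand of $m(\Lambda,\delta)$ replaced by $\Lambda/\log(2+\Lambda)$.*

**Proposition 2 (Noise and resets are necessary)** *For the deterministic policy $a=u$ and any $\rho>0$, estimating $V^*$ within $\delta$ can require $\Omega(2^T)$ calls. For (5) with $\rho=T^{-1/2}$ and large odd $T$, no fixed number of episodes started from the initial distribution estimates $V^*$ within $1/8$ in every environment.*

Proofs are given in Appendices A.1.6 and A.1.7.

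## 6 CONCLUSION AND FUTURE WORK

An action-level information bound suffices to determine worst-case closed-loop success in an arbitrary resettable environment. At fixed budget and accuracy the cost is polynomial in the horizon, and we have determined the order of its degree.

A logarithmic gap in $\Lambda$ remains for a bounded number of perturbations, and we do not know the optimal exponent in Theorem 4. Theorem 5 shows that substantially cheaper complete certificates must use some property of the environment. Finding such properties in manipulation tasks is a natural next step.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A APPENDIX

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

The function $\psi(x)=2Mx-x^2$ is nondecreasing and $2M$-Lipschitz on $[0,M]$, with range $[0,M^2]$. By (2), $P_{\pi'}g_{t+1}\le g_t+2\epsilon_t\sigma_t+\epsilon_t^2M$. Hence

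$$P_{\pi'}\psi(g_{t+1})=\psi(P_{\pi'}g_{t+1})-\sigma_t^2\le\psi(g_t)+4M\epsilon_t\sigma_t+2M^2\epsilon_t^2-\sigma_t^2 .$$

Since $4M\epsilon_t\sigma_t\le\frac12\sigma_t^2+8M^2\epsilon_t^2$, the right side is at most $\psi(g_t)+10M^2\epsilon_t^2-\frac12\sigma_t^2$. Take expectations under $\pi'$ and sum over $t$. ∎

#### A.1.2 Proof of Theorem 1

Let $e^j_t=V^*_t-V^{\pi_j}_t\in[0,1]$. Since $V^*_t\ge P_{\pi_j}V^*_{t+1}$, we have $P_{\pi_j}e^j_{t+1}\le e^j_t$. Write $P'=P_{\pi_{j+1}}$, and let $P_*$ be an optimal transition. Substituting $V^*=V^{\pi_j}+e^j$ and using (2),

$$e^{j+1}_t=(P_*-P')V^*_{t+1}+P'e^{j+1}_{t+1}\le r_t+2\epsilon\,{\rm sd}_{P'}(e^j_{t+1})+\epsilon^2\sup e^j_{t+1}+P'e^{j+1}_{t+1}. \tag{6}$$

Divide the decisions into $m$ consecutive blocks of length at most $2T/m$, numbered $1,\dots,m$ from the end. On each block, $\sum\epsilon^2\le\lambda:=2\Lambda/m\le1/150$. Let $M_j(b)$ be the supremum of $e^j_t$ over all states and all times from the start of block $b$ onward.

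By Lemma 1 and Cauchy–Schwarz, the two middle terms of (6), summed over any final part of block $b$, have expectation under $\pi_{j+1}$ at most

$$\bigl(2\sqrt\lambda\sqrt{2+20\lambda}+\lambda\bigr)M_j(b)\le\theta M_j(b),\qquad\theta:=3.05\sqrt\lambda<\tfrac14 .$$

Unrolling (6), with $e^{j+1}_T=0$, gives

$$M_{j+1}(b)\le\Gamma+\theta\sum_{b'\le b}M_j(b').$$

The $j$-fold partial sum of the constant sequence $1$ equals $\binom{j+b-1}{j}$ at $b$. Since $M_0\le1$,

$$M_m(m)\le\theta^m\binom{2m-1}{m}+\Gamma\sum_{j\ge0}\theta^j\binom{j+m-1}{j}\le(4\theta)^m+\Gamma(1-\theta)^{-m}.$$

Finally, $(4\theta)^2\le300\Lambda/m$ and $(1-\theta)^{-1}\le2$. ∎

#### A.1.3 Proof of Theorem 2

**A schedule of improvements.** We claim that $O(m(\Lambda,\delta))$ improvements, each with $\Gamma\le(\delta/\Lambda)^C$, produce an attack within $\delta/2$ of optimal. To control the factor $2^m$ in Theorem 1, we process time segments from last to first.

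While processing a segment, keep the later attack fixed and use its value as the terminal score. Theorem 1 applies to this segment problem, and the suboptimalities of successive segments add. If a segment has fewer decisions than its prescribed number $m'$ of improvements, instead improve its decisions one at a time, backwards. This takes fewer than $m'$ improvements and loses at most $m'\Gamma\le2^{m'}\Gamma$.

Put $D=\log(\Lambda/\delta)>1$.

*Case $\Lambda\le D$.* Use one segment and $m'=\lceil600\,m(\Lambda,\delta)\rceil=O(D)$. With $x=L/\Lambda$, the inequality $1+x/\log(2+x)\ge\frac12\sqrt{2+x}$ gives $m'/(300\Lambda)\ge\sqrt{2+x}$. Therefore $(300\Lambda/m')^{m'/2}\le e^{-150L}\le\delta/4$.

*Case $\Lambda>D$.* Use $b=\lceil\Lambda/D\rceil$ nearly equal segments. Each has budget $D+\epsilon^2\le3D$. With $m'=\lceil7000D\rceil$, the first term in Theorem 1 is at most $e^{-7000D}\le\delta/(4b)$. The total number of improvements is at most $bm'=O(\Lambda)$.

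In both cases $2^{m'}$ and the number of segments are $(\Lambda/\delta)^{O(1)}$. For large enough $C$, the terms involving $\Gamma$ total at most $\delta/4$. This proves the claim.

**Cost.** By (3) and $\Lambda\le2T$, it suffices to take $J=(KT/\delta)^{O(1)}$. Start from the clean attack. If a complete rollout costs at most $X\ge T$ calls before an improvement, it costs at most

$$TKJ(X+1)+T+X\le4TKJX$$

afterwards. The final attack thus costs $(KT/\delta)^{O(m(\Lambda,\delta))}$ calls per rollout. By Hoeffding's inequality, $O(\delta^{-2}\log(1/\alpha))$ independent rollouts estimate its value within $\delta/2$ with the required confidence. ∎

#### A.1.4 Proofs of Theorem 3 and Proposition 1

**Theorem 3.** Fix a state and let $\pi'$ be the first-order improvement of $\pi$. Define

$$g(y)=\mathbb E[V^\pi_{t+1}(s_{t+1})\mid y],\qquad G=\mathbb E_{\varrho_0}[g\ell],\qquad \sigma_t={\rm sd}_{P_{\pi'}}(V^\pi_{t+1}).$$

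The densities have mass one and the score has mean zero, so we may center $g$ by any constant in Taylor's formula:

$$P_uV^\pi_{t+1}-P_0V^\pi_{t+1}-\langle u,G\rangle=\int_0^1(1-\tau)\int\partial_\tau^2\varrho_{\tau u}\,\bigl(g-P_{\pi'}V^\pi_{t+1}\bigr)\,dy\,d\tau .$$

Condition (4) justifies the interchange of integrals. By conditional Jensen and (2), the centered function has norm at most $\sigma_t+\epsilon$ in $L^2(\varrho_{\tau u})$. The remainder is therefore at most $\frac\eta2(\sigma_t+\epsilon)$ in absolute value.

The estimate $\widehat G=\frac1J\sum_if_i\ell(y_i)$ is unbiased, and $\rho\,\mathbb E\|\widehat G-G\|\le\sqrt{\kappa/J}$. Hence

$$r_t\le2\sqrt{\kappa/J}+\eta(\sigma_t+\epsilon).$$

Lemma 1, applied to $V^\pi$, gives $\mathbb E^{\pi'}\sum_t\sigma_t^2\le22\Lambda$. Thus $\pi'$ is a $\Gamma$-improvement with

$$\Gamma=2T\sqrt{\kappa/J}+6\eta\sqrt{T\Lambda}.$$

The same estimate holds on each segment. The schedule and cost analysis of Appendix A.1.3 now apply. ∎

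**Proposition 1.** Each Euler map is a contraction perturbation of the identity in $z$. It is therefore a $C^3$ diffeomorphism with uniformly bounded inverse Jacobian. Let $Z(y,c)$ be the initial noise that produces $y$. Implicit differentiation and the chain rule bound the derivatives of $Z$ of orders one to three, as well as $(\nabla_yZ)^{-1}$. The log density is

$$-\tfrac12\|Z(y,c)\|^2+\log\det\nabla_yZ(y,c)+\text{const}.$$

Its first two derivatives along any unit direction in $c$ are bounded by a constant times $1+\|Z\|$. Under that density, $Z$ is standard Gaussian. Using

$$\partial^2\varrho/\varrho=\partial^2\log\varrho+(\partial\log\varrho)^2,$$

we obtain (4), and a bound $A^2$ on the Fisher information in every unit direction. Integrating the derivative of $\sqrt\varrho$ in $L^2$ gives $d_{\rm H}(\varrho_u,\varrho_{u'})\le A\|u-u'\|/2\le A\rho$. Selecting the executed coordinates cannot increase this distance. ∎

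#### A.1.5 Proof of Theorem 4

For a distribution $\omega$ on $U$, write $p_\omega$ and $P_\omega$ for the corresponding mixtures. Put $\gamma=\delta/(400\Lambda)$ and $J=\lceil64KT^2/\delta^2\rceil$.

Define attacks $\pi_j$ recursively. At a visited state, start from the point mass $\omega_0$ at $u=0$. For $i=0,\dots,j-1$, estimate $q_i(u)=P_uV^{\pi_i}_{t+1}$ by $J$ fresh rollouts, and take

$$\omega_{i+1}\in\arg\max_\omega\ \gamma\langle\omega,\widehat q_i\rangle-{\rm KL}(p_\omega\|p_{\omega_i}).$$

The attack $\pi_j$ plays $u\sim\omega_j$, so $P_{\pi_j}=\mathbb EP_{\omega_j}$.

Fix a comparator $\pi^\circ$ with ${\rm KL}(\pi^\circ)\le\Lambda$, and let $\omega^\circ$ be its choice at this state. The three-point inequality for mirror descent is

$${\rm KL}(p_{\omega^\circ}\|p_{\omega_{i+1}})\le{\rm KL}(p_{\omega^\circ}\|p_{\omega_i})-{\rm KL}(p_{\omega_{i+1}}\|p_{\omega_i})-\gamma\langle\omega^\circ-\omega_{i+1},\widehat q_i\rangle .$$

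Replacing $\widehat q_i$ by $q_i$ costs at most $\gamma\sqrt{K/J}$ in expectation. Data processing, the variational formula for relative entropy, and $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\gamma\langle\omega_{i+1}-\omega_i,q_i\rangle-{\rm KL}(p_{\omega_{i+1}}\|p_{\omega_i})\le\gamma^2\,{\rm Var}_{P_{\omega_i}}(V^{\pi_i}_{t+1}).$$

The expectation of this variance is at most the variance under $P_{\pi_i}$.

Set $\epsilon_{i,t}^2=\mathbb E\,{\rm KL}(p_{\omega^\circ}\|p_{\omega_i})$ and $\mathcal K_i=\mathbb E^{\pi^\circ}\sum_t\epsilon_{i,t}^2$, so $\mathcal K_0\le\Lambda$. Convexity, data processing and $d_{\rm H}^2\le{\rm KL}$ give $d_{\rm H}(P_{\pi^\circ},P_{\pi_i})\le\epsilon_{i,t}$. Lemma 1 and (2) then yield

$$\mathbb E^{\pi^\circ}\sum_t{\rm Var}_{P_{\pi_i}}(V^{\pi_i}_{t+1})\le4+42\mathcal K_i .$$

By telescoping, $\mathbb E^{\pi^\circ}\sum_t(P_{\pi^\circ}-P_{\pi_i})V^{\pi_i}_{t+1}=V^{\pi^\circ}-V^{\pi_i}$. Combining these facts,

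$$\mathcal K_{i+1}\le\mathcal K_i-\gamma\bigl(V^{\pi^\circ}-V^{\pi_i}\bigr)+\gamma^2(4+42\mathcal K_i)+\gamma\delta/8 .$$

As long as $\mathcal K_i\le\Lambda$ and $V^{\pi_i}<V^{\pi^\circ}-\delta/2$, the potential decreases by at least $\gamma\delta/4$. It is nonnegative, so some $i\le\lceil1600\Lambda^2/\delta^2\rceil$ has $V^{\pi_i}\ge V^{\pi^\circ}-\delta/2$.

The attacks $\pi_i$ do not depend on the comparator. Estimate all their values within $\delta/4$ and return the one with the largest estimate. Each level multiplies the cumulative rollout cost by $O(TKJ)$, which gives the stated bound. ∎

#### A.1.6 Proof of Theorem 5

**Two step-size distributions.** Let $\nu$ be the probability density proportional to $(\sin(x/6)/x)^6$. It has a finite fourth moment. Its Fourier transform $\widehat\nu$ is a multiple of a sixfold convolution of an indicator, so it is nonnegative and supported in $[-1,1]$. Define

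$$\nu_0(x)=\nu(x)(1+\cos2x),\qquad\nu_1(x)=\nu(x)(1-\cos2x).$$

These are symmetric probability densities whose Fourier transforms agree on $[-1,1]$. In particular, they have the same second moment $s_*^2$. Let $\mu_\tau=\int|x|\nu_\tau(x)\,dx$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ gives

$$\mu_1-\mu_0=\frac2\pi\int_1^3\frac{\widehat\nu(t-2)}{t^2}\,dt>0 .$$

Put $\beta=2\Phi(\rho)-1\in[0.68\rho,\,0.69]$ and $w=\lceil n^{1/4}\rceil$. For $\zeta\sim\nu$, define the nondecreasing function

$$\phi(y)=\Pr(y+w\zeta\ge y_*),\qquad y_*=n\beta(\mu_0+\mu_1)/2 .$$

If $F(\xi)$ is a product of at most $w$ functions of the form $\phi(y_i\pm\xi)$, then

$$\int F\nu_0=\int F\nu_1. \tag{7}$$

To see this for a nonempty product, first replace $\phi(y)$ by $\Pr(y_*\le y+w\zeta\le b)$. This is a bounded integrable function with Fourier transform supported in $[-1/w,1/w]$. The product then has Fourier transform supported in $[-1,1]$, so Plancherel's identity gives (7). Let $b\to\infty$ and use dominated convergence.

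**The environment.** Let $R$ be a large integer. The state at time $t$ is the tree node $(i_0,x_1,i_1,\dots,x_t,i_t)$. The labels $i_j$ are independent and uniform on $\{1,\dots,R\}$, and $x_j$ is the sign of the $j$-th action. The attacker controls the mean of the next sign within $[-\beta,\beta]$ and can attain both endpoints. Decisions after time $nm$ are ignored.

We now draw $f$ at random. Give all initial nodes a type $\tau\in\{0,1\}$. From each typed node at depth less than $nm$, construct a stage of $n$ decisions:

1. Each decision node $v$ in the stage receives an independent weight $\xi_v$, with density $\nu_0$ or $\nu_1$ according to the type of the stage's root.
2. For each node at the end of the stage, let $Y$ be the sum of $\xi_vx$ along its path within the stage, where $x$ is the sign following $v$.
3. Independently, give that node type $1$ with probability $\phi(Y)$, and type $0$ otherwise.

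At depth $nm$, let $f$ equal the type. Denote the resulting distribution of $f$ by $\mathcal D_\tau$.

**Indistinguishability.** Consider at most $w$ nodes at the end of the first stage. The probability that all have type $1$ is the expectation of a product of at most $w$ factors $\phi(Y)$. By (7), we may change the laws of their finitely many ancestral weights from $\nu_0$ to $\nu_1$, one at a time, without changing this probability. By inclusion–exclusion, the joint law of their types does not depend on $\tau$.

We claim that, with $j$ stages, the joint law of any fewer than $w^j$ terminal values does not depend on $\tau$. The argument applies both to one initial node and to several with a common type. The case $j=0$ is vacuous. For $j\ge1$, call a node at the end of the first stage *heavy* if at least $w^{j-1}$ of the selected terminals descend from it. There are fewer than $w$ heavy nodes.

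Given the types at the end of the first stage, the subtrees are independent. By induction, the selected values in a non-heavy subtree have a law independent of its type. The whole joint law thus depends on $\tau$ only through the joint law of the heavy types, which does not depend on $\tau$. This proves the claim.

Once an algorithm's internal randomness is fixed, each possible transcript specifies values of $f$ on a fixed set. Hence an adaptive algorithm making fewer than $w^m$ evaluations has the same output law under $\mathcal D_0$ and $\mathcal D_1$.

**Separation of values.** Consider first the averaged process in which each new node's type and weight are drawn on arrival and shown to the attacker. Let $W^{(j)}_\tau$ be its optimal value with $j$ stages remaining and type $\tau$, averaged over the first weight. Thus $W^{(0)}_\tau=\tau$.

In the actual environment, the Bellman recursion averages over the $R$ children for each sign. Conditional on the variables at the parent and its ancestors, these children's subtrees are independent and identically distributed. Maximization is 1-Lipschitz and all values are bounded. Backward induction and the law of large numbers therefore give $V^*\to W^{(m)}_\tau$ in probability under $\mathcal D_\tau$ as $R\to\infty$.

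Suppose inductively that $W^{(j-1)}_1\ge W^{(j-1)}_0$. The payoff at the end of a stage,

$$W^{(j-1)}_0+\bigl(W^{(j-1)}_1-W^{(j-1)}_0\bigr)\phi(Y),$$

is nondecreasing in $Y$. Every continuation value in the stage is then nondecreasing in the partial sum. It is therefore optimal to give each sign mean $\beta\,{\rm sign}(\xi_v)$. Writing $q_\tau=\mathbb E\phi(Y)$ under this rule,

$$W^{(j)}_1-W^{(j)}_0=(q_1-q_0)\bigl(W^{(j-1)}_1-W^{(j-1)}_0\bigr).$$

Here $Y$ is a sum of $n$ independent, identically distributed variables. They have mean $\beta\mu_\tau$, variance in $[s_*^2/2,s_*^2]$, and bounded third absolute moment. The Berry–Esseen error is $O(n^{-1/2})$, and adding $w\zeta$ changes the Gaussian approximation by $O(w/\sqrt n)$. Consequently,

$$\min(q_1,1-q_0)\ge\Phi\Bigl(\frac{\sqrt n\,\beta(\mu_1-\mu_0)}{2s_*}\Bigr)-O(n^{-1/4}).$$

For suitable $c_0,C_0$, this gives $q_1-q_0\ge\Delta>0$, which completes the induction. Hence $W^{(m)}_1-W^{(m)}_0\ge\Delta^m>2\delta$.

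For large $R$, comparing a $\delta$-accurate estimate with the midpoint of these values identifies $\tau$ with probability above $0.6$ under both distributions. This is impossible with fewer than $w^m$ evaluations, and $w^m\ge n^{m/4}$. ∎

#### A.1.7 Proofs of Corollary 1 and Proposition 2

**Corollary 1.** The upper bound is Theorem 2. For the lower bound, apply Theorem 5 with $\rho=\sqrt{\Lambda/T}$ and $n=\lfloor T/m\rfloor$. It gives $T^{m/4-o(1)}$ calls for any fixed $m\ge1$ satisfying

$$\bigl(2\Phi(c_0\sqrt{\Lambda/m})-1\bigr)^m>2\delta. \tag{8}$$

Let $b>0$ be a small universal constant. We use two choices of $m$, whenever they are positive.

First take $m=\lfloor bL/\log(2+L/\Lambda)\rfloor\le L$. Since $2\Phi(y)-1\ge\frac12\min(1,y)$, the left side of (8) is at least $\exp(-Cm\log(2+L/\Lambda))\ge\sqrt\delta>2\delta$.

Next take $m=\lfloor b\Lambda/\log(2+\Lambda)\rfloor$. Since $2\Phi(y)-1\ge1-e^{-y^2/2}$, the left side is at least $1-m(2+\Lambda)^{-c_0^2/(2b)}\ge1/2>2\delta$. These two choices prove the assertion for (5).

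To remove the logarithm, let $U=\{0,\dots,T-1\}$. Under perturbation $u$, let the policy output $u+1$ with probability $\Lambda/(2T)$, and $0$ otherwise. This closed loop has budget $\Lambda$. Put $r=\lfloor\Lambda/2\rfloor$, and declare failure when the first $r$ nonzero actions spell a hidden word in $\{1,\dots,T\}^r$.

A binomial variable with mean $\Lambda/2$ is at least $r$ with probability at least $1/2$, so $V^*\ge1/2$. Each evaluation of $f$ tests at most one word. Distinguishing a uniformly random word from $f\equiv0$ therefore takes $\Omega(T^r)$ evaluations. The largest of the three exponents gives the claim. ∎

**Proposition 2.** For $a=u$, let failure occur on one hidden sequence of $T$ action signs, or never. The values are $1$ and $0$, and each evaluation tests one of the $2^T$ sequences.

For the second claim, use the tree of Appendix A.1.6 with depth $T$. In one ensemble, give the terminal nodes independent fair labels. In the other, give the decision nodes independent uniform signs $\xi_v$, and set $f=\mathbf 1\{\sum\xi_vx>0\}$.

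As $R\to\infty$, the first value tends to $1/2$. In the second ensemble, pushing along $\xi_v$ gives a failure probability tending to $\Phi(\sqrt{2/\pi})>0.78$ as $T\to\infty$. Yet any fixed number of episodes start at distinct initial nodes with probability tending to one as $R\to\infty$. On that event, their outcomes are independent fair bits in both ensembles, whatever actions are taken. ∎
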